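# TRIGONOMETRIC SERIES ESTIMATION OF A REGRESSION FUNCTION ON A CHECKERBOARD DESIGN

Claude

*Autonomous unpublished manuscript*

For very simple designs, the absolute weights of the multivariate trigonometric least squares estimate are shown to grow like a power of the number of terms. When the design density is constant on each of $2^p$ subcubes, the power is found exactly. It is determined by the complex zeros of a moment generating function, and it vanishes only when the covariates are independent. Applications to uniform rates of convergence and to arbitrary bounded densities are given.

*Key words and phrases.* Nonparametric regression, orthogonal series, Lebesgue constant, uniform convergence, odds ratio.

## 1. Introduction

Suppose that $m(x)=E(Y|X=x)$ is to be estimated on $I=[0,1]^p$ from $n$ independent observations, and that the density $f$ of $X$ lies between two positive constants. Burman and Chen (1989) studied linear estimates with one smoothing index per coordinate, assuming no smoothness of $f$. Their condition (A7) requires the absolute weights of the estimate to have bounded integrals, and for least squares they omit its verification. For trigonometric polynomials the condition fails by logarithmic factors even when $f$ is uniform. We ask what happens to these weights when the covariates are *dependent*, and we consider the simplest kind of dependence, a $2\times\cdots\times2$ table.

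The answer is that logarithms become powers. Cut the unit square into four equal squares, and let $f$ be twice as large on one diagonal pair as on the other. Both marginals are uniform. Yet the least squares projection of degree $l$ in each variable has sup-norm, or Lebesgue constant, $l^{1/3+o(1)}$. We find the exponent for every table in every dimension. It follows that, unless the covariates are independent, no nonrandom choice of degrees attains the uniform rate of Stone (1982). We also show that tables are nearly least favorable among all bounded densities.

For splines and wavelets the Lebesgue constant is bounded under our assumption on $f$ [Huang (2003), Chen and Christensen (2015)]. For a trigonometric series with $\lambda$ terms, the bound in general use is $O(\lambda^{1/2})$, with a logarithmic bound for the uniform design [Newey (1997); Belloni, Chernozhukov, Chetverikov and Kato (2015), Section 3.2]. When $p=1$, the logarithmic bound extends to densities of bounded variation, since their orthonormal polynomials are bounded [Geronimus (1961)]. The known one-dimensional examples of power growth come from Steklov's problem. They use specially constructed weights which oscillate at a frequency tied to the degree [Rakhmanov (1981), Denisov (2018)]. Here the density is one fixed step function.

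The closest analytic work is the invertibility theory of Toeplitz operators with piecewise continuous symbols, developed by Gohberg and Krupnik and, for the quarter plane, by Duduchava; see Böttcher and Silbermann (2006). The lens-shaped sets of Section 4 come from that theory. We have not found growth rates for these projections there or elsewhere.

Section 2 sets up the problem, and Section 3 gives the applications. The main theorem and the supporting lemmas are in Section 4, and Section 5 gives numerical values. Sections 6 and 7 contain the proofs for Sections 4 and 3, respectively.

## 2. General setting and goal

Put $z_j=e^{2\pi ix_j}$. For a vector $k=(k_1,\dots,k_p)$ of positive integers, let $\mathcal T_k$ be the space of trigonometric polynomials of degree at most $k_j$ in $x_j$. Its dimension is $\lambda_k=\prod(2k_j+1)$.

Let $F$ be the distribution of $X$, and let $F_n$ be the empirical distribution. Let $W_k$ and $\overline W_k$ be the reproducing kernels of $\mathcal T_k$ in $L^2(F)$ and $L^2(F_n)$. The least squares estimate, its conditional mean given the design points, and its population version are

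$$\hat m_k=n^{-1}\sum Y_i\overline W_k(\cdot,X_i),\qquad \tilde m_k=\int \overline W_k(\cdot,y)m(y)\,dF_n(y),\qquad P_km=\int W_k(\cdot,y)m(y)\,dF(y).$$

The Lebesgue constant is

$$\Lambda_k=\sup_x\int|W_k(x,y)|\,dF(y).$$

Let $\epsilon(u)=1$ for $0\le u<1/2$ and $\epsilon(u)=-1$ for $1/2\le u\le 1$. For $x\in I$, write $\epsilon_j=\epsilon(x_j)$ and $\epsilon(x)=(\epsilon_1,\dots,\epsilon_p)$. We call $f$ a *table design* if it is a positive function $f_\epsilon$ of $\epsilon(x)$. For such a design, define

$$M(t)=E\,e^{t\cdot\epsilon(X)}=2^{-p}\sum_\epsilon f_\epsilon e^{t\cdot\epsilon},\qquad t\in\mathbb C^p,$$

$$\gamma=\frac12-\frac1\pi\inf\Big\{\max_j|\operatorname{Im}t_j|:\ M(t)=0\Big\}.\tag{2.1}$$

Then $0\le\gamma<1/2$. Indeed, $M(t_1,0,\dots,0)$ has a zero with $\operatorname{Im}t_1=\pi/2$, while $\operatorname{Re}M>0$ if all $|\operatorname{Im}t_j|<\pi/(2p)$. Our goal is to show that

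$$\max_{\lambda_k\le N}\Lambda_k=N^{\gamma+o(1)}\quad\text{as }N\to\infty .$$

The maximum is over an index set of the form used by Burman and Chen.

*Notation and conventions.* We write $\|\cdot\|_q$ for the norm of $L^q(I,dx)$ and also for the corresponding operator norm, so that $\Lambda_k=\|P_k\|_\infty$. The Fourier projection onto $\mathcal T_k$ is $S_k$. We put

$$\underline k=\min_j k_j,\qquad \bar k=\max_j k_j,\qquad \ell_k=\prod_j\log(2k_j),\qquad z^k=\prod_j z_j^{k_j}.$$

For $\xi\in R^p$, let $|\xi|=\sum|\xi_j|$. The letters $c$ and $C$ denote positive constants free of $k$, $n$ and $\xi$.

REMARK 2.1. In statistical mechanics, $M$ is the partition function of $p$ spins in an external field $t$. Its zeros are the ones studied by Lee and Yang (1952).

## 3. Applications

**3.1. Two covariates, and checkerboards.** Let $p$ be even, and consider

$$f_\epsilon\ \propto\ e^{h\cdot\epsilon}(1+\kappa\,\epsilon_1\cdots\epsilon_p),\qquad h\in R^p,\quad 0<|\kappa|<1.\tag{3.1}$$

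For $h=0$ this is a checkerboard. For $p=2$ it is the general table with dependent coordinates.

THEOREM 3.1. *For the design* (3.1), $\tan^p\pi\gamma=|\kappa|$, *and*

$$\Lambda_{(l,\dots,l)}=l^{\,p\gamma+o(1)}\quad\text{as }l\to\infty.$$

*In particular, if $p=2$ and $\Theta\ge1$ is the odds ratio of the table or its reciprocal, then*

$$\lim_{l\to\infty}\frac{\log\Lambda_{(l,l)}}{\log l}=\frac1\pi\arccos\frac1{\sqrt\Theta}.$$

COROLLARY 3.2. *For a table design in any dimension, $\gamma=0$ if and only if the coordinates of $X$ are independent. In that case $\Lambda_k\le C\ell_k$.*

**3.2. Arbitrary bounded densities.** Let $T>1$. Define $\Gamma_p(T)$ as the infimum of those $\beta$ for which $\Lambda_k/\lambda_k^\beta$ is bounded over all $k$ and all measurable densities with $\sup f\le T\inf f$.

THEOREM 3.3. *Let $p\ge2$ and $\kappa=(T-1)/(T+1)$. Then*

$$\kappa/4\ \le\ \sin^p\big(\pi\Gamma_p(T)\big)\ \le\ \kappa ,$$

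*and the lower bound already holds for the exponent of a single table design.*

Thus $1/2-\Gamma_p(T)$ is of exact order $p^{-1/2}$ as $p\to\infty$. In high dimensions the crude exponent $1/2$ is nearly correct, however close $T$ is to 1. For fixed even $p$, Theorems 3.1 and 3.3 give

$$\Gamma_p(T)\sim\pi^{-1}\kappa^{1/p}\quad\text{as }T\to1,$$

so the checkerboard is least favorable to first order. For $p=1$, the exponent is only of order $\kappa$ [Denisov (2018)].

**3.3. Sample weights and rates of convergence.** Let $f$ be a table design, and fix $\alpha>0$. Since $\overline W_k$ is symmetric, the next theorem covers all three quantities in (A7).

THEOREM 3.4. *Let $K_n\to\infty$ and $K_n\le n^{1-\alpha}$. For both $G=F_n$ and $G=F$,*

$$\max_{\lambda_k\le K_n}\ \sup_x\int|\overline W_k(x,y)|\,dG(y)=K_n^{\gamma+o_p(1)}.$$

Now assume that $\sigma^2(x)=\operatorname{Var}(Y|X=x)$ lies between two positive constants. Let $\Sigma_s$ be the unit ball of the periodic Hölder space of order $s>0$, and put

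$$E_n(k)=\sup_xE\big\{(\hat m_k(x)-m(x))^2\,\big|\,X_1,\dots,X_n\big\}.$$

THEOREM 3.5. *Let $k=k(n)$ be nonrandom, with $\lambda_k\le n^{1-\alpha}$.*

(i) *If the coordinates of $X$ are independent and every $k_j\asymp n^{1/(2s+p)}$, then $E_n(k)\le n^{-2s/(2s+p)+o_p(1)}$ uniformly on $\Sigma_s$.*

(ii) *If they are dependent, there is $c_0>0$ with the following property. For every sequence $k(n)$ there are regression functions $m^{(n)}\in\Sigma_s$ such that*

$$P\big\{E_n(k)\ge n^{-2s/(2s+p)+c_0}\big\}\to1 .$$

(iii) *For the design* (3.1) *and $k=(l,\dots,l)$ with $l\to\infty$,*

$$E_n(k)\le l^{\,o_p(1)}\big(l^p/n+l^{\,2p\gamma-2s}\big)$$

*uniformly on $\Sigma_s$, with equality for suitable $m^{(n)}\in\Sigma_s$. If $s<p\gamma$, there is a fixed $m\in\Sigma_s$ with $\sup_k\|P_km\|_\infty=\infty$.*

REMARK 3.1. With equal degrees, the design (3.1) therefore costs exactly $p\gamma$ derivatives. When $s<p\gamma$, the boundedness of $P_km$ required in condition (A3) of Burman and Chen can fail as well.

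REMARK 3.2. These results do not contradict the optimality theorems of Burman and Chen, which concern integrated squared error. We do not treat algebraic polynomials, we do not determine $\Gamma_p(T)$ exactly, and the lower bounds of Theorem 3.5 are not claimed for data dependent degrees.

## 4. Main results

**4.1. The exponent of a table design.** Let $\chi$ be a smooth function with values in $[0,1]$, equal to 0 on $[-1/2,1/2]$ and to 1 outside $[-1,1]$. Put

$$\chi_l(u)=\chi(l\sin2\pi u),\qquad \mu_k(x)=\frac{z^{-k}}{f(x)}\prod_j\chi_{k_j}(x_j).$$

The function $\mu_k$ vanishes near the discontinuities of $f$. Hence it is smooth and uniformly bounded, and its Hölder norm of order $s$ is $O(\bar k^{\,s})$.

THEOREM 4.1. *For every table design and every $2\le q\le\infty$,*

$$\max_{\lambda_k\le N}\|P_k\|_q=N^{(\gamma-1/q)_++o(1)}\quad\text{as }N\to\infty.$$

*Moreover, $\|P_k\mu_k\|_\infty\ge\underline k^{\,\gamma-o(1)}$ as $\underline k\to\infty$.*

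**4.2. Some technical results.** For a bounded complex function $a$, let $R_k[a]$ denote $S_k$ followed by the inverse of the map $\tau\mapsto S_k(a\tau)$ on $\mathcal T_k$. If $\operatorname{Re}a\ge d>0$, this inverse exists and $\|R_k[a]\|_2\le1/d$. The normal equations say that

$$P_km=R_k[f](fm).$$

The idea is to write $R_k[f]$ as a mixture of tensor products of one-dimensional operators with *complex* weights. For $|\operatorname{Re}b|<1/2$, put

$$a_b(u)=e^{\pi ib\,\epsilon(u)},\qquad \varphi_b(z)=\Big(\frac{1-z}{1+z}\Big)^b .$$

LEMMA 4.2. *Let $p=1$ and $0<\beta<1/2$. The following bounds hold uniformly for $b$ in compact subsets of $\{|\operatorname{Re}b|<\beta\}$.*

(i) $\|R_k[a_b]\|_{1/\beta}\le C\log2k$. *If $\operatorname{Re}b=0$, then also $\|R_k[a_b]\|_\infty\le C\log 2k$.*

(ii) $\|z^kR_k[a_b](z^{-k}\chi_k)-\varphi_b\|_2\le Ck^{\beta-1/2}$.

Let

$$Q(v)=2^{-p}\sum_\epsilon f_\epsilon\prod_j(1+\epsilon_jv_j).$$

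Then $f(x)=Q(\epsilon(x))$ and $M(t)=Q(\tanh t_1,\dots,\tanh t_p)\prod\cosh t_j$. Define the lens

$$L_\beta=\{\tanh t:\ |\operatorname{Im}t|\le\pi(1/2-\beta)\}\cup\{-1,1\}.$$

LEMMA 4.3. *Let $\gamma<\beta<1/2$. Then $Q$ has no zero on $L_\beta^p$, and $\|R_k[f]\|_{1/\beta}\le C\ell_k$.*

For $\tau\in\mathcal T_k$, the product $z^k\tau$ is a polynomial in $z_1,\dots,z_p$. Let $[\tau]_\xi$ be its value at the point $z_j=\tanh(\xi_j/2)$ of the polydisc, where $\xi\in R^p$. The standard Hardy space bound $|H(z)|\le\prod(1-|z_j|^2)^{-1/q}\|H\|_q$ gives

$$|[\tau]_\xi|\le e^{|\xi|/q}\|\tau\|_q .\tag{4.1}$$

Finally, put

$$g(\xi)=\int_{R^p}\frac{e^{-it\cdot\xi}}{M(\pi t)}\,dt,\qquad U(\xi)=g(\xi)\prod_j\cosh(\xi_j/2).$$

LEMMA 4.4. *Let $\gamma<\beta<1/2$ and $\delta>0$. Then $|U(\xi)|\le Ce^{\beta|\xi|}$. If*

$$k_j\ge e^{|\xi_j|+\delta|\xi|},\qquad j=1,\dots,p,\tag{4.2}$$

*then*

$$\big|[P_k\mu_k]_\xi-U(\xi)\big|\le Ce^{\{\beta-\delta(1/2-\beta)\}|\xi|}.$$

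LEMMA 4.5. *Let $\eta>0$. For every sufficiently large $r$ there is $\xi$ with $r\le|\xi|\le(1+\eta)r$ and*

$$|U(\xi)|\ge e^{(\gamma-\eta)|\xi|}.\tag{4.3}$$

## 5. A numerical example

Consider a checkerboard whose two values have ratio $T$. The table below gives the exponent $p\gamma$ in $\Lambda_{(l,\dots,l)}=l^{p\gamma+o(1)}$. In parentheses is the upper bound $(p/\pi)\arcsin\kappa^{1/p}$, which holds for all densities with that ratio.

| | $p=2$ | $p=4$ | $p=6$ | $p=10$ |
|---|---|---|---|---|
| $T=1.1$ | 0.137 (0.140) | 0.556 (0.619) | 1.035 (1.234) | 2.023 (2.640) |
| $T=2$ | 0.333 (0.392) | 0.827 (1.099) | 1.326 (1.879) | 2.326 (3.535) |

For $p=2$, $T=2$ and Lipschitz $m$, the best worst-case rate for $E_n$ with equal degrees is $n^{-2/5+o(1)}$, in place of $n^{-1/2}$. With six covariates and a density that varies by only 10 percent, the projections of some continuously differentiable periodic function are unbounded.

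## 6. Proofs of the main results

PROOF OF LEMMA 4.2. Write $y=\operatorname{Im}b$. The lower bound on $\operatorname{Re}a_b$ gives

$$\|R_k[a_b]\|_2\le e^{\pi|y|}/\cos(\pi\operatorname{Re}b).\tag{6.1}$$

The function $\varphi_b$ is analytic off the rays $(-\infty,-1]$ and $[1,\infty)$, and it is bounded at infinity. Moving Cauchy's integral onto these rays shows that its $j$th Taylor coefficient, $j\ge1$, has modulus at most

$$Ce^{\pi|y|}\int_1^\infty\Big(\frac{r+1}{r-1}\Big)^{|\operatorname{Re}b|}r^{-j-1}\,dr\le Ce^{\pi|y|}j^{|\operatorname{Re}b|-1}.\tag{6.2}$$

On the unit circle, $(1-z)/(1+z)$ has argument $-\pi\epsilon(x)/2$. Hence $a_b\varphi_b(z)=\varphi_b(\bar z)$, which has no positive frequencies and has constant term 1.

The map $H\mapsto z^kR_k[a_b](z^{-k}a_bH)$ fixes the polynomials of degree at most $2k$. By the last remark, it sends $\varphi_b$ to $H_k=z^kR_k[a_b](z^{-k})$. Apply it to the difference between $\varphi_b$ and its Taylor polynomial of degree $2k$. By (6.1) and (6.2),

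$$\|H_k-\varphi_b\|_2\le Ce^{3\pi|y|}k^{|\operatorname{Re}b|-1/2},\qquad|\operatorname{Re}b|\le\beta.\tag{6.3}$$

Since $\|\chi_k-1\|_2\le Ck^{-1/2}$, part (ii) follows.

For (i), first let $b=iy$, so that $a_b$ is positive. We follow the classical argument of Geronimus, keeping track of $y$. We have $|\varphi_b|\le e^{\pi|y|/2}$ in the disc. By (6.2), the Taylor polynomials of $\varphi_b$ differ from its Fejér means by $O(e^{\pi|y|})$, so they are themselves $O(e^{\pi|y|})$. A polynomial of degree $2k$ satisfies $\|H\|_\infty\le(2k+1)^{1/2}\|H\|_2$. Together with (6.2) and (6.3), this gives $\|H_k\|_\infty\le Ce^{C|y|}$.

Let $K(z,w)$ be the reproducing kernel of the polynomials of degree at most $2k$ in $L^2(a_b)$. Let $\phi$ be the orthonormal polynomial of degree $2k$, and let $\phi^*$ be its reversal. Then $H_k=K(\cdot,0)$ is $\phi^*$ times the leading coefficient of $\phi$, and that coefficient is at least $e^{-\pi|y|/2}$. Thus $\|\phi\|_\infty\le Ce^{C|y|}$. The Christoffel–Darboux formula [Simon (2005), Section 2.2] reads

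$$(1-z\bar w)K(z,w)=\phi^*(z)\overline{\phi^*(w)}-z\bar w\,\phi(z)\overline{\phi(w)}.$$

With (6.1), it gives $|K(z,w)|\le Ce^{C|y|}\min(k,|z-w|^{-1})$ on the circle. The kernel of $R_k[a_b]$ has the same modulus as $K$, so

$$\|R_k[a_{iy}]\|_\infty\le Ce^{C|y|}\log2k .$$

Now apply the interpolation theorem of Stein (1956) to the bounded analytic family $e^{b^2}R_k[a_b]$ on $0\le\operatorname{Re}b\le b_0$, where $b_0<1/2$. Its $L^\infty$ norm is $O(\log 2k)$ on the left edge, and its $L^2$ norm is $O(1)$ throughout. Hence its $L^q$ norm is $O(\log2k)$ for $1/q=\operatorname{Re}b/(2b_0)$. By the Riesz–Thorin theorem, the same holds for all smaller $q\ge2$. If $b_0$ is close enough to $1/2$, this includes $q=1/\beta$ on the given compact set. Negative $\operatorname{Re}b$ is handled in the same way. □

PROOF OF LEMMA 4.3. Take $\gamma<\beta'<\beta$. By (2.1), $Q$ has no zero when all its arguments are interior to $L_{\beta'}$. Let some of the arguments tend to $\pm1$. The limit is not identically zero, because $Q>0$ on $[-1,1]^p$. By Hurwitz's theorem it has no zero. Thus $Q\ne0$ on $L_\beta^p$.

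The compact set $L_\beta$ is the union or the intersection of two discs having 0 as an interior point. Let $\mathcal C$ be the boundary of a slight dilation of $L_\beta$. Then $\mathcal C$ surrounds $L_\beta$ without meeting it, and $Q\neq0$ when all its arguments lie on or inside $\mathcal C$.

For $v\notin[-1,1]$, define with the principal logarithm

$$b(v)=\frac1{2\pi i}\log\frac{v-1}{v+1},\qquad \omega(v)=-i\sin\pi b(v).$$

Then $v=i\cot\pi b(v)$ and $v-\epsilon=a_{b(v)}/\omega(v)$. If $v=\tanh t$, then $(v-1)/(v+1)=-e^{-2t}$. It follows that $v\notin L_\beta$ exactly when $|\operatorname{Re}b(v)|<\beta$. So Lemma 4.2 holds uniformly on $b(\mathcal C)$.

Let $A_j$ be the operator $S_{k_j}\epsilon S_{k_j}$ acting in the $j$th variable on $\mathcal T_k$. These operators are Hermitian, commute, and have spectra in $[-1,1]$. Since $Q$ is affine in each variable, $S_kfS_k=Q(A_1,\dots,A_p)$. Cauchy's formula for $1/Q$ gives

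$$R_k[f]=\int_{\mathcal C^p}\bigotimes_jR_{k_j}[a_{b(v_j)}]\,d\nu(v),\qquad d\nu(v)=\frac1{Q(v)}\prod_j\frac{\omega(v_j)\,dv_j}{2\pi i}.\tag{6.4}$$

The complex measure $\nu$ is finite and free of $k$. By Fubini's theorem, the $L^q$ norm of a tensor product of operators is at most the product of their norms. Lemma 4.2(i) completes the proof. □

PROOF OF LEMMA 4.4. We first show that

$$U(\xi)=\int_{\mathcal C^p}\prod_je^{-b(v_j)\xi_j}\,d\nu(v).\tag{6.5}$$

Shrink each contour onto $[-1,1]$. This is allowed because $|\omega(v)|=|v^2-1|^{-1/2}$ is integrable there and $\operatorname{Re}b$ is bounded. At $v=\tanh\pi t\pm i0$ we have $b=\pm\frac12+it$ and $\omega=\mp i\cosh\pi t$. Together, the two sides of the slit turn $e^{-b\xi_j}\omega\,dv/(2\pi i)$ into

$$\cosh(\xi_j/2)\,e^{-it\xi_j}\,dt/\cosh\pi t .$$

This proves (6.5), and $|U(\xi)|\le Ce^{\beta|\xi|}$ follows.

Note that $\varphi_b(\tanh(\xi_j/2))=e^{-b\xi_j}$, and that $f\mu_k$ is a product function. By (6.4), $[P_k\mu_k]_\xi$ is therefore obtained from (6.5) by replacing each $\varphi_b$ with the polynomial in Lemma 4.2(ii). By that lemma and the Hardy space bound with $q=2$, the $j$th factor changes by at most

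$$Ck_j^{\beta-1/2}e^{|\xi_j|/2}\le Ce^{\beta|\xi_j|}e^{-\delta(1/2-\beta)|\xi|}.$$

The factor itself has modulus at most $e^{\beta|\xi_j|}$. Multiplying out and integrating gives the result. □

PROOF OF LEMMA 4.5. The argument is that of Ostrowski's overconvergence theorem. Put $\vartheta=1/2-\gamma$. By Lemma 4.4, $|g(\xi)|\le e^{-(\vartheta-o(1))|\xi|}$ as $|\xi|\to\infty$.

Suppose the assertion fails along a sequence $r\to\infty$. Then $|g(\xi)|\le2^pe^{-(\vartheta+\eta)|\xi|}$ for $r\le|\xi|\le(1+\eta)r$. Consider the entire function

$$G_r(t)=(2\pi)^{-p}\int_{|\xi|\le r}g(\xi)e^{it\cdot\xi}\,d\xi .$$

By Fourier inversion, uniformly in real $t$,

$$|1/M(\pi t)-G_r(t)|\le\int_{|\xi|>r}|g|\le e^{-(\vartheta+\eta\vartheta-o(1))r}.$$

By (2.1), $M(\pi\,\cdot)$ has a zero $u+iw$ with $y=\max|w_j|\in[\vartheta,\vartheta+\eta\vartheta/2)$. Put

$$H(\zeta)=e^{\zeta^2}\{1-M(\pi t)G_r(t)\},\qquad t=u+i\zeta w,\quad0\le\operatorname{Re}\zeta\le2.$$

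Since $M$ grows at most exponentially, $H$ is bounded on this strip. On the left edge, $|H|\le e^{-(\vartheta+\eta\vartheta-o(1))r}$. On the right edge, $|H|\le e^{(2y-\vartheta+o(1))r}$. The three lines theorem gives

$$|H(1)|\le e^{(y-\vartheta-\eta\vartheta/2+o(1))r}\to0.$$

But $H(1)=e$, a contradiction. □

PROOF OF THEOREM 4.1. Let $\gamma<\beta<1/2$. For $q\ge1/\beta$, Nikolskii's inequality states that $\|\tau\|_q\le C\lambda_k^{\beta-1/q}\|\tau\|_{1/\beta}$ on $\mathcal T_k$. With Lemma 4.3 it gives

$$\|P_k\|_q\le C\ell_k\lambda_k^{\beta-1/q}.$$

For $2\le q\le1/\beta$, interpolation with $L^2$ gives $\|P_k\|_q\le C\ell_k$. Letting $\beta\downarrow\gamma$ proves the upper bound.

For the lower bound, fix $\delta>0$. Choose $\beta>\gamma$ and $\eta\in(0,\delta)$ such that

$$\beta-\gamma+\eta<\delta(1/2-\beta).\tag{6.6}$$

If $k$ and $\xi$ satisfy (4.2) and (4.3), and $|\xi|$ is large, then Lemma 4.4 and (4.1) give

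$$e^{|\xi|/q}\|P_k\mu_k\|_q\ \ge\ |[P_k\mu_k]_\xi|\ \ge\ \tfrac12e^{(\gamma-\eta)|\xi|}.\tag{6.7}$$

The smallest $k$ satisfying (4.2) has $\lambda_k\le5^pe^{(1+p\delta)|\xi|}$. Take $\xi$ from Lemma 4.5 with

$$r=\frac{\log(N/5^p)}{(1+p\delta)(1+\eta)}.$$

Then $\lambda_k\le N$. Since $\delta$ is arbitrary, (6.7) gives the lower bound when $\gamma>1/q$. When $\gamma\le 1/q$, it suffices that $\|P_k\|_q\ge1$.

For the last assertion, take $r=\log\underline k/\{(1+\delta)(1+\eta)\}$. The given $k$ then satisfies (4.2), and (6.7) applies with $q=\infty$. □

## 7. Proofs of the results in Section 3

PROOF OF THEOREM 3.1. The factor $e^{h\cdot\epsilon}$ multiplies $M$ by a constant and translates its argument by a real vector. This leaves $\gamma$ unchanged and multiplies $|U|$ by a constant. So in computing them we may take $Q=1+\kappa v_1\cdots v_p$.

For real $u$ and $|y|<\pi/2$,

$$|\tanh(u+iy)|^2=\frac{\sinh^2u+\sin^2y}{\sinh^2u+\cos^2y}\le\max(1,\tan^2y).$$

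Hence a zero of $M$ with $\max|\operatorname{Im}t_j|=y<\pi/2$ requires $|\kappa|\tan^py\ge1$. If equality holds, one of the points $(\pm iy,iy,\dots,iy)$ is a zero, because $p$ is even. Thus $\tan^p\pi\gamma=|\kappa|$.

The upper bound on $\Lambda_{(l,\dots,l)}$ follows from Theorem 4.1. For the lower bound we need (4.3) at points with equal $|\xi_j|$. For real $r$, put

$$d_j(r)=\frac{(-i)^j}{2\pi i}\oint v^j\omega(v)e^{-b(v)r}\,dv .$$

Evaluate the Laurent series of $v\omega(v)e^{-b(v)r}$ at $v=i\cot\pi b$. This gives

$$\sum_{j\ge0}d_j(r)\tan^j\pi b=e^{-br}\cos\pi b,\qquad -1/4<b<1/4.\tag{7.1}$$

So $d_j$ is real and $d_j(-r)=(-1)^jd_j(r)$.

Move the contours in (6.5) close to $[-1,1]$, and expand $1/Q$ in a geometric series. For $\xi=(\pm r,r,\dots,r)$, with the appropriate sign, we obtain

$$U(\xi)=\sum_{j\ge0}|\kappa|^jd_j(r)^p .$$

All terms are nonnegative, so $|d_j(r)|\le U(\xi)^{1/p}\cot^j\pi\gamma$. Insert this in (7.1) with $b=-\gamma'$, where $0<\gamma'<\gamma$. The result is $U(\xi)\ge ce^{\gamma'|\xi|}$ for $r>0$.

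Therefore (4.3) holds at these points for all large $r$. If $r=\log l/(1+p\delta)$, then $k=(l,\dots,l)$ satisfies (4.2). Now (6.7) gives

$$\|P_k\mu_k\|_\infty\ge l^{\,p\gamma-o(1)}.\tag{7.2}$$

Finally, for $p=2$ we have $\sqrt\Theta=(1+|\kappa|)/(1-|\kappa|)=1/\cos2\pi\gamma$. When $\Theta=1$, $M$ factors and $\gamma=0$. □

PROOF OF COROLLARY 3.2. Under independence, $M$ is a product of factors $c_je^{t_j}+c_j'e^{-t_j}$ with positive coefficients, so $\gamma=0$. Also $f$ is proportional to a product of weights $a_{iy_j}$, and Lemma 4.2(i) gives $\Lambda_k\le C\ell_k$.

Under dependence, $\log f_\epsilon$ is not additive. So some $2\times2$ subtable, obtained by fixing $p-2$ signs, has odds ratio different from 1. Its exponent is positive by Theorem 3.1. Its polynomial is proportional to $Q$ with $p-2$ arguments set equal to $\pm1$. By Lemma 4.3, that polynomial has no zero on $L_\beta^2$ for any $\beta\in(\gamma,1/2)$. Hence the exponent of the subtable is at most $\gamma$. □

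The next lemma adapts the argument of Helson and Szegő (1960) to an interval of frequencies.

LEMMA 7.1. *Let $p=1$ and $0<\beta<1/2$. Put $r=\max(0,1-L/k)$ and $\rho=|1-rz|^{2\beta-1}$. The norm of $S_k$ on $L^2(\rho)$ is at most $1/\sin\pi\beta+o(1)$ as $L\to\infty$, uniformly in $k$.*

PROOF. We may assume $k>L$, since otherwise $\rho=1$. The function $w=\rho^{1/2}$ is smooth, and

$$|w(x)/w(y)-1|\le(k/L)|1-e^{2\pi i(x-y)}|.$$

Choose smooth real functions $\psi_\pm$ with $\psi_+^2+\psi_-^2=1$, such that $\psi_+=0$ on $(-\infty,-1/2]$ and $\psi_-=0$ on $[1/2,\infty)$. Let $\Psi_\pm$ be the Fourier multipliers $\psi_\pm(j/k)$. Multiplying the convolution kernel of $\Psi_\pm$ by $1-z$ gives

$$D(z)=\sum_j\{\psi_\pm(j/k)-\psi_\pm((j-1)/k)\}z^j .$$

Two summations by parts show that $|D|\le C\min(1,(k|1-z|)^{-2})$, so $\|D\|_1\le C/k$. The kernel of $w\Psi_\pm w^{-1}-\Psi_\pm$ is bounded by $(k/L)|D|$. Thus this operator has norm $O(1/L)$ on $L^2$.

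Let $u$ and $v$ be unit vectors of $L^2(\rho)$ with $u\in\mathcal T_k$ and $S_kv=0$. The preceding estimate gives

$$\langle u,v\rangle_\rho=\sum_\pm\langle\Psi_\pm u,\Psi_\pm v\rangle_\rho+O(1/L),\qquad\sum_\pm\|\Psi_\pm u\|_\rho^2=1+O(1/L),$$

and the second relation also holds for $v$.

Put $H=(1-rz)^{2\beta-1}$. Since $|\arg H|\le\pi/2-\pi\beta$,

$$|\rho-H\sin\pi\beta|\le\rho\cos\pi\beta.$$

The product $\Psi_+u\,\overline{\Psi_+v}$ has only negative frequencies, so its integral against $\overline H$ vanishes. Likewise, the integral of $\Psi_-u\,\overline{\Psi_-v}$ against $H$ vanishes. Subtract these multiples and apply the Cauchy–Schwarz inequality to get

$$|\langle u,v\rangle_\rho|\le\cos\pi\beta+O(1/L).$$

The norm of a projection is the reciprocal of the sine of the angle between its range and its kernel. This proves the lemma. □

PROOF OF THEOREM 3.3. *Upper bound.* We use the fixed point argument of Bernstein and Nazarov [see Denisov (2018), Section 2], but in a weighted space. Let $\beta<1/2$ satisfy $\sin^p\pi\beta>\kappa$. Rescale $f$ so that $|1-f|\le\kappa$, which does not change $P_k$.

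Let $\rho$ be the product of the weights of Lemma 7.1 for $k_1,\dots,k_p$. For $L$ large and fixed, $\kappa$ times the norm of $S_k$ on $L^2(\rho)$ is bounded by a constant less than 1. The identity

$$P_km=S_k(fm)+S_k\big((1-f)P_km\big)$$

then gives $\|P_km\|_\rho\le C\|m\|_\rho\le C\|m\|_\infty$. Reproducing $P_km(0)$ with the Dirichlet kernel, we get

$$|P_km(0)|^2\le C\|P_km\|_\rho^2\prod_j\int_0^{1/2}\min(k_j^2,u^{-2})(u+L/k_j)^{1-2\beta}\,du\le C\lambda_k^{2\beta}\|m\|_\infty^2 .$$

By translation, the same bound holds at every point. Hence $\Gamma_p(T)\le\beta$.

*Lower bound.* Define $\theta\in(0,\pi/2)$ by $\cos^p\theta=\kappa/4$. In this part, let $\epsilon_1,\dots,\epsilon_p$ be independent signs with mean $d=\tanh u\in[0,1)$. Let $\phi_1$ be the argument of $\cos\theta+id\sin\theta$, and put

$$Z=\theta\sum_j\epsilon_j-p\phi_1 .$$

Then $Ee^{iZ}=(\cos\theta/\cos\phi_1)^p$.

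We claim that $d$ can be chosen so that $Ee^{2iZ}\ge0$ and $\cos^p\phi_1\ge1/2$. If $p$ is even or $\theta\le\pi/4$, take $d=0$.

Otherwise, let $\phi_2\in(\pi/2,\pi]$ be the argument of $\cos2\theta+id\sin2\theta$. The argument of $Ee^{2iZ}$ is $p(\phi_2-2\phi_1)$. Now $\phi_2-2\phi_1$ equals $\pi$ at $d=0$, and it is at most $\pi-\pi/p$ when $\phi_1$ reaches $\pi/(2p)$. Choose $d$ in between so that it equals $\pi-\pi/p$. Then $Ee^{2iZ}>0$ because $p$ is odd, and $\cos^p\phi_1\ge1-\pi^2/(8p)>1/2$. This proves the claim.

With this choice, $E(e^{iZ}\cos Z)=(1+Ee^{2iZ})/2\ge1/2$. So

$$\kappa'=Ee^{iZ}/E(e^{iZ}\cos Z)$$

lies in $(0,\kappa]$. The table design $f_\epsilon\propto1-\kappa'\cos Z$ has ratio at most $T$. For it, $M(u+i\theta,\dots,u+i\theta)$ is a multiple of $E\{(1-\kappa'\cos Z)e^{iZ}\}=0$. Hence $\sin\pi\gamma\ge\cos\theta$, and $\Gamma_p(T)\ge\gamma$ by Theorem 4.1. □

PROOF OF THEOREM 3.4. Let $\mu$ be the real or the imaginary part of $\mu_k$. Consider the following Fourier partial sums of signed measures:

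$$\Delta_k=S_{2k+1}(dF_n-dF),\qquad\Delta_k'=S_k\big(\mu\,(dF_n-dF)\big).$$

Here $2k+1$ is taken coordinatewise. At each point, these are centered averages of variables whose size and variance are $O(\lambda_k)$. Their sup-norms are at most twice their maxima on a grid of $O(\lambda_k)$ points. By Bernstein's inequality,

$$\max_{\lambda_k\le n^{1-\alpha}}\big(\|\Delta_k\|_\infty+\|\Delta_k'\|_\infty\big)\le n^{-\alpha/3}\tag{7.3}$$

except on an event of probability at most $Cn^{p+1}\exp(-cn^{\alpha/3})$. We work on the event (7.3).

The function $\hat f=f+\Delta_k$ integrates every element of $\mathcal T_{2k+1}$ exactly as $F_n$ does. Hence $\overline W_k$ is the kernel of $\hat R=R_k[\hat f]$. With $R=R_k[f]$, we have $\hat R=R-R\Delta_k\hat R$. For $\gamma<\beta<1/2$ and large $n$, Lemma 4.3 and Nikolskii's inequality give

$$\|\hat R-R\|_{1/\beta}\le Cn^{-\alpha/3}\ell_k^2,\qquad\sup_x\int|\overline W_k(x,y)|\,dy=\|\hat R\|_\infty\le C\ell_k\lambda_k^\beta.\tag{7.4}$$

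Let $\Phi_j$ be the Fejér kernel of degree $j$. The product of the kernels $2\Phi_{2k_j+1}-\Phi_{k_j}$ reproduces $\mathcal T_k$. So for $\tau\in\mathcal T_k$, $|\tau|$ is at most the convolution of $|\tau|$ with $\prod(2\Phi_{2k_j+1}+\Phi_{k_j})$. This majorant lies in $\mathcal T_{2k+1}$, and therefore

$$\int|\tau|\,dF_n\le3^p\|\hat f\|_\infty\|\tau\|_1\le C\int|\tau|\,dF.$$

With (7.4), this proves both upper bounds. It also reduces the lower bounds to the case $G=F_n$.

When $m=\mu$, we have $\tilde m_k=\hat R(f\mu+\Delta_k')$. By (4.1), (7.3) and (7.4),

$$|[\tilde m_k-P_k\mu]_\xi|\le Cn^{-\alpha/3}\ell_k^2e^{\beta|\xi|}.$$

Take $\delta<\alpha/3$ in (6.6). Under (4.2) we have $e^{|\xi|}\le n$, so the right side is $o(e^{(\gamma-\eta)|\xi|})$. Thus, whenever (6.7) holds, one of the two choices of $\mu$, which is nonrandom, gives

$$\|\tilde m_k\|_\infty\ge\tfrac18e^{(\gamma-\eta)|\xi|}.\tag{7.5}$$

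Also $\|\tilde m_k\|_\infty\le C\sup_x\int|\overline W_k(x,y)|\,dF_n(y)$. Choosing $\xi$ and $k$ as in the proof of Theorem 4.1, with $N=K_n$, completes the proof. □

PROOF OF THEOREM 3.5. On the event (7.3), $\hat f$ lies between two positive constants. So the conditional variance of $\hat m_k(x)$ is

$$n^{-1}\int\sigma^2(y)\overline W_k^2(x,y)\,dF_n(y)\asymp\overline W_k(x,x)/n\asymp\lambda_k/n .$$

By Jackson's theorem, every $m\in\Sigma_s$ is within $C\underline k^{-s}$ of $\mathcal T_k$ in sup-norm. The upper bound just proved for the weights therefore gives

$$\|\tilde m_k-m\|_\infty\le C\ell_k\lambda_k^\beta\,\underline k^{-s}\quad\text{for every }\beta\in(\gamma,1/2).$$

This proves (i) and the upper bound in (iii).

For the lower bound in (iii), take $m^{(n)}=cl^{-s}\mu$, and use (7.5) at the points $\xi$ that led to (7.2). If $s<p\gamma$, then (7.2) shows that the operators $P_k$ from the Hölder space to $L^\infty$ have unbounded norms. The last assertion of (iii) follows from the uniform boundedness principle.

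For (ii), we have three lower bounds on $E_n(k)$.

1. The variance gives $c\lambda_k/n$.
2. A cosine of frequency $\underline k+1$ and amplitude $c\underline k^{-s}$, in a coordinate of smallest degree, gives $c\underline k^{-2s}$.
3. Since $\gamma>0$ by Corollary 3.2, the function $c\bar k^{-s}\mu$ gives $\bar k^{-2s}\underline k^{\,2\gamma-o(1)}$ as $\underline k\to\infty$. This follows from (7.5), with the last choice of $r$ in the proof of Theorem 4.1.

Put $a=1/(2s+p)$. If the first two bounds are both below $n^{-2sa+c_0}$, then

$$n^{a-O(c_0)}\le\underline k\le\bar k\le n^{a+O(c_0)}.$$

The third bound is then at least $n^{-2sa+2\gamma a-O(c_0)}$, which exceeds $n^{-2sa+c_0}$ when $c_0$ is small. □
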